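# Alternation numbers and minimax bounds for family-size sampling of multinomial branching processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study family-size sampling from one generation of a supercritical $l$-type branching process. Brood sizes are independent of type and have largest value $d$, and children draw their types independently from the parent's row of a positive stochastic matrix. To the stable type distribution $b$ we attach a combinatorial integer $a(b)\in[l,2l-1]$. From $s$ individuals, no estimator recovers the unlabelled offspring laws uniformly faster than $s^{-1/(2a(b))}$, even if $b$ is known and the whole generation is sampled. Maximum likelihood attains this rate if $d\ge a(b)$ and a mixing condition holds. If $d<a(b)$, no estimator is uniformly consistent. Computing $a(b)$ is NP-hard. Over matrices with given $b$ and entries bounded below, the reproduction matrix is uniformly estimable exactly when $d\ge 2l-1$ and $b$ has distinct subset sums, and the minimax rate is then $s^{-1/(4l-2)}$. The obstruction is a pair of reversible processes, one homophilous and one heterophilous, which exists for every $b$.

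## 1. Introduction

Suppose that individuals are drawn at random from generation $n$ of a supercritical $l$-type branching process, and that each tells us how many children of each type their parent had. Contador and Hanlon [1], extending Maki and McDunnough [2], identified the limiting law of a report as a size-biased mixture of the $l$ offspring distributions. Its weights are the stable type distribution $b$, which is also the mean type composition of a reported brood. The weights can therefore be estimated without separating the components. For smooth parametric families, [1, Theorem 5] asserts that maximum likelihood recovers the components as well, at the square-root rate.

We determine how far such a statement can hold uniformly in the parameter, within the multinomial model commonly used for respondent-driven sampling [3, 4]. The optimal exponent is never $1/2$. It is governed by the order relations among the subset sums of $b$. Our lower bounds apply to the actual dependent sample, up to a census of the generation, and they pass to every larger model.

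For independent observations from a mixture with $l$ components and *free* weights, the minimax exponent is $1/(4l-2)$, by Heinrich and Kahn [5]; see also Wu and Yang [6] and Doss et al. [7]. For multinomial mixtures with free weights, $2l-1$ draws per group are necessary and sufficient for identifiability [8, 9]. Those lower bounds choose the weights along with the components, which is not possible here. With prescribed weights, two-component Gaussian mixtures are known to behave differently in the balanced and unbalanced cases [10, 11]. We know of no published determination of the exponent for an arbitrary prescribed weight vector.

We now fix notation. Let $l\ge2$ and $[l]=\{1,\dots,l\}$. Write $|\cdot|$ for the $L_1$ norm and $b(A)=\sum_{i\in A}b_i$. For a probability vector $z$ and $u\in\mathbb N^l$, put $m(u;z)=|u|!\prod_j z_j^{u_j}/u_j!$. The vector $Z_n$ counts the types in generation $n$, starting from one individual of a fixed type.

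**Assumption 1.** A parent of type $i$ has offspring distribution
$$p_i(u)=q_{|u|}\,m(u;P_i).$$
Here $q$ is a distribution on $\{1,\dots,d\}$ with $d\ge2$ and $q_d>0$, and $P$ is a stochastic matrix with rows $P_i$.

The reproduction matrix is $M=\rho P$, where $\rho=\sum_k kq_k>1$. By the Kesten–Stigum theorem [12], $\rho^{-n}|Z_n|$ converges almost surely to a positive finite limit. The law of $(|Z_n|)_n$ does not involve $P$.

**Assumption 2.** For a positive probability vector $b$ and some $\tau\in(0,1)$, the matrix $P$ lies in
$$\mathcal P(b,\tau)=\{P:\ bP=b,\quad P_{ij}\ge(1-\tau)b_j\text{ for all }i,j\}.$$

Every positive stochastic matrix lies in such a class. The model satisfies the hypotheses of [1] on the offspring laws, including the smoothness and support conditions of its Theorem 5.

**Assumption 3.** We sample $\min(r_n,|Z_n|)$ members of generation $n$ uniformly without replacement, where $r_n\to\infty$, and record their brood vectors. The value $r_n=\infty$ is allowed and gives a census.

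The effective sample size is $s_n=\min(r_n,\rho^n)$. For a probability measure $G$ on the simplex, set
$$\pi_G(u)=\frac{|u|\,q_{|u|}}{\rho}\int m(u;z)\,dG(z).\tag{1}$$
The limiting sampling law of [1] is $p_S^P=\pi_{G_P}$, where $G_P=\sum_i b_i\delta_{P_i}$. The measure $G_P$ records which offspring laws occur, and in what proportions, without saying which type has which law. Note that
$$\sum_u\frac{u}{|u|}\,\pi_G(u)=\int z\,dG(z),\tag{2}$$
which equals $b$ when $G=G_P$.

Errors in $G_P$ are measured in the Wasserstein distance $W_1$ with cost $|\cdot|$, and errors in $P$ by $\|P-Q\|=\max_i|P_i-Q_i|$. We use the following terms.

- A sequence $\varepsilon_n$ is a *lower bound* if, for some $c>0$ and all large $n$, every estimator errs by at least $c\varepsilon_n$ with probability at least $1/4$ at some $P\in\mathcal P(b,\tau)$. The estimator may use $n,q,b,\tau$ and the initial type.
- A parameter is *not uniformly estimable* if $\varepsilon_n=1$ is a lower bound.
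- An estimator *attains* $\varepsilon_n$ if its error is $O_{\mathbb P}(\varepsilon_n)$ uniformly over $\mathcal P(b,\tau)$.

Constants $c,C$ depend at most on $l,q,b,\tau$.

Section 2 solves the underlying moment problem, and Section 3 states the statistical results. Section 4 applies them to respondent-driven sampling, and Section 5 lists what remains open. The proofs are in Appendix A.

## 2. Matching moments with prescribed weights

### 2.1. The alternation number

The **alternation number** $a(b)$ is the largest $a$ for which there are subsets $A_1\subseteq\dots\subseteq A_a$ and $B_1\subseteq\dots\subseteq B_a$ of $[l]$ such that
$$h_k=b(A_k)-b(B_k),\qquad k=1,\dots,a,\tag{3}$$
are nonzero and alternate in sign. One may picture a balance whose two pans are each loaded gradually with their own copy of the weights $b_1,\dots,b_l$. Then $a(b)-1$ is the largest number of times the balance can tip from one side to the other.

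**Proposition 1.** *Suppose that exactly $j$ coordinates of $b$ equal its minimum.*

*(i) $2l-j\le a(b)\le 2l-1$.*

*(ii) If every $b_i$ is an integer multiple of the minimum, then $a(b)=2l-j$.*

*(iii) Given $l$ and a rational vector $b$ in binary, deciding whether $a(b)=2l-1$ is NP-complete.*

Thus $a(b)=l$ exactly when $b$ is uniform, and $a(b)=2l-1$ whenever there is a single rarest type. Every intermediate value occurs.

### 2.2. The number of shared moments

For $x\in\mathbb R^l$, let $\mu_x=\sum_i b_i\delta_{x_i}$.

**Theorem 1.** *Let $b$ be a positive probability vector and $a=a(b)$.*

*(i) There are $x,y\in[0,1]^l$ such that $\mu_x\ne\mu_y$ and their moments of orders $1,\dots,a-1$ agree.*

*(ii) For all $x,y\in[-1,1]^l$,*
$$W_1(\mu_x,\mu_y)^a\le C\max_{1\le k\le a}\Big|\sum_i b_i(x_i^k-y_i^k)\Big|.$$

Part (ii) adapts the moment comparison of [6] to prescribed weights. Part (i) says that every pattern (3) is realized by measures with the corresponding number of equal moments. Its proof is a fixed-point argument in the spirit of the Hobby–Rice theorem [13]. It is also related to the construction of polynomials whose reciprocals have prescribed residues, studied over $\mathbb C$ in [14].

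## 3. Sampling distributions and minimax estimation

Assumptions 1–3 are in force throughout this section.

### 3.1. Comparing two sampling distributions

Large samples contain siblings, so lower bounds for independent data do not apply directly. The next lemma needs no restriction on the sample size.

**Lemma 1.** *Let $\tau\le1/(2d)$ and $P,Q\in\mathcal P(b,\tau)$. The total variation distance between the laws of the sample under $P$ and $Q$ is at most*
$$C\big(\sqrt\tau+\sqrt{s_n}\,|p_S^P-p_S^Q|\big),$$
*where $C$ depends only on $l,q,b$.*

### 3.2. Estimating the offspring distributions

Let $X_1,X_2,\dots$ be the reports. The estimator of [1, Section 3.2], taken over the closed parameter space, maximizes $\prod_t\pi_G(X_t)$ over
$$G=\sum_i w_i\delta_{Q_i},\qquad Q\text{ stochastic},\quad w\text{ a probability vector},\quad wQ=w.$$
Call a maximizer $\hat G$. The *relaxed* estimator $(\tilde Q,\tilde w)$ maximizes the same function subject to $|wQ-w|\le1/n$. Neither estimator uses $b$ or $\tau$, and $q$ factors out of the likelihood.

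Our mixing condition is
$$s_n\omega_n=O(1),\qquad\text{where }\ \omega_n=\rho^{-n}\sum_{j=0}^n(\rho\tau^2)^j.\tag{4}$$
It holds for every sample size if $\rho\tau^2<1$. Since $\omega_n$ decays exponentially, it also holds for every $\tau$ if $r_n$ grows subexponentially.

**Theorem 2.** *Let $a=a(b)$.*

*(i) If $d<a$, then $G_P$ is not uniformly estimable.*

*(ii) If $d\ge a$, then $s_n^{-1/(2a)}$ is a lower bound for estimating $G_P$. Under (4), $\hat G$ attains it.*

*(iii) If $d\ge a=2l-1$, then $\sum_i b_i\delta_{\tilde Q_i}$ attains it without (4).*

Under (4), a single estimator therefore achieves the optimal exponent at every $b$ with $a(b)\le d$. When there is a single rarest type, that exponent is $1/(4l-2)$, the same as for a mixture with free weights.

### 3.3. Estimating the reproduction matrix

To recover $P$, one must also match offspring laws to types. Say that $b$ has a *tie* if $b(A)=b(B)$ for some $A\ne B$.

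We also consider a richer observation, the *linked sample*. It consists of the genealogical tree of the sampled individuals and their siblings, with the sampled individuals marked in order, together with the types of all its vertices in generations $n,n-2,n-4,\dots$. The family-size sample is a function of it.

**Theorem 3.** *For every $b$ there is an $x\in\mathbb R^l$ such that the matrices*
$$P^\lambda_{ij}=b_j(1+\lambda x_ix_j),\qquad|\lambda|\le\tau/\max_i x_i^2,$$
*lie in $\mathcal P(b,\tau)$, are reversible, have eigenvalues $1,\lambda,0,\dots,0$, and satisfy the following.*

*(i) If $d\le2l-2$ or $b$ has a tie, then $P^\lambda$ and $P^{-\lambda}$ have the same limiting sampling law.*

*(ii) The total variation distance between the laws of the linked sample under $P^\lambda$ and $P^{-\lambda}$ is at most*
$$C\sqrt{s_n}\,|\lambda|^{2l-1}+C|\lambda|\,\mathbf 1\{n\text{ odd}\}.$$
*The first term can be deleted if $d\le2l-3$ or $b$ has a tie.*

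In equilibrium, a child shares its parent's type with probability $\sum_i b_i^2+\lambda\sum_i b_i^2x_i^2$. The sign of $\lambda$ thus distinguishes homophily from heterophily. We obtain $x$ from the Borsuk–Ulam theorem, which Hardt and Price [15] used to match moments of Gaussian mixtures.

**Theorem 4.** *Let $\tau\in(0,1)$ be arbitrary; condition (4) is not assumed.*

*(i) If $d\le2l-2$ or $b$ has a tie, then $P$ is not uniformly estimable from the family-size sample, even among reversible matrices.*

*(ii) Otherwise $s_n^{-1/(4l-2)}$ is a lower bound for estimating $P$, even among reversible matrices and from the linked sample. The estimator $\tilde Q$ attains it from family sizes alone.*

These rates are uniform ones, so they do not exclude square-root convergence at a fixed regular parameter. Theorem 3 does show that the pointwise claim of [1, Theorem 5] needs an identifiability hypothesis in addition to those stated there.

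## 4. Example: homophily in respondent-driven sampling

In the simulation of [1], a respondent passes on one, two or three surveys. The corresponding multinomial model has $d=3$. With two types of unequal prevalence, the minimax rate for $P$ is $s_n^{-1/6}$. With three or more types, $P$ is not uniformly estimable for any $b$. This limits what can be learned after refining the types by demographic features, as [1, Section 5] proposes.

For an explicit pair, take $b=(14,16,5)/35$, which has no tie, and $x=(2,-3,4)/\sqrt8$. Then $\sum b_ix_i=\sum b_ix_i^3=0$ and $\sum b_ix_i^2=1$, which are the properties used in Appendix A.6. For $\lambda=2/5$,
$$P^{\lambda}=\frac1{175}\begin{pmatrix}84&56&35\\49&116&10\\98&32&45\end{pmatrix},\qquad P^{-\lambda}=\frac1{175}\begin{pmatrix}56&104&15\\91&44&40\\42&128&5\end{pmatrix}.$$
About 53% of recruits share the recruiter's type in the first process, and about 25% in the second. Yet in every even generation the two linked censuses have exactly the same distribution. The matrices are singular, so this is consistent with Chang's identifiability theorem for Markov chains on trees [16].

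The unlabelled problem is sensitive to $b$ already for three types. Let $b\propto(1,1,c)$, and assume $d\ge5$ and (4).

| | $c=1$ | $c\ge2$ | all other $c>0$ |
|---|---|---|---|
| $a(b)$ | 3 | 4 | 5 |
| minimax rate for $G_P$ | $s_n^{-1/6}$ | $s_n^{-1/8}$ | $s_n^{-1/10}$ |

Proposition 1 covers $c\le1$ and gives $a(b)\ge4$ for $c>1$. For $1<c<2$, the unnormalized differences $1,\,1-c,\,2-c,\,1-c,\,1$ alternate. For $c\ge2$, five alternating differences would require adding single weights to the two pans in turn. The first three would have to be $1,c,c$, and the fourth would then level the balance.

## 5. Conclusions

In the multinomial model, the stable type distribution determines how large broods must be for the offspring laws to be uniformly estimable. Under (4) it also determines the best possible rate, and the likelihood estimator of [1] achieves that rate.

Three limitations remain. The lower bound of Theorem 2 is not matched when $a(b)<2l-1$ and (4) fails. The constants are not uniform in $b$, so we do not describe the transition between exponents near a tie. Finally, the upper bounds assume bounded brood sizes whose law is the same for all types.

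## References

[1] Contador G, Hanlon BM. Sampling distributions and estimation for multi-type branching processes. arXiv:2305.07101.

[2] Maki E, McDunnough P. Sampling a branching tree. Stochastic Process Appl. 1989;31:283–305.

[3] Goel S, Salganik MJ. Respondent-driven sampling as Markov chain Monte Carlo. Stat Med. 2009;28.

[4] Rohe K. A critical threshold for design effects in network sampling. Ann Statist. 2019;47.

[5] Heinrich P, Kahn J. Strong identifiability and optimal minimax rates for finite mixture estimation. Ann Statist. 2018;46.

[6] Wu Y, Yang P. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann Statist. 2020;48.

[7] Doss N, Wu Y, Yang P, Zhou HH. Optimal estimation of high-dimensional Gaussian location mixtures. Ann Statist. 2023;51.

[8] Rabani Y, Schulman LJ, Swamy C. Learning mixtures of arbitrary distributions over large discrete domains. ITCS 2014.

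[9] Vandermeulen RA, Scott CD. An operator theoretic approach to nonparametric mixture models. Ann Statist. 2019;47.

[10] Feller A, Greif E, Miratrix L, Pillai N. Principal stratification in the Twilight Zone: weakly separated components in finite mixture models. arXiv:1602.06595.

[11] Manole T, Ho N. Uniform convergence rates for maximum likelihood estimation under two-component Gaussian mixture models. arXiv preprint, 2020.

[12] Kesten H, Stigum BP. A limit theorem for multidimensional Galton–Watson processes. Ann Math Statist. 1966;37:1211–1223.

[13] Hobby CR, Rice JR. A moment problem in $L_1$ approximation. Proc Amer Math Soc. 1965;16.

[14] Gendron Q, Tahar G. Isoresidual fibration and resonance arrangements. Lett Math Phys. 2022;112.

[15] Hardt M, Price E. Tight bounds for learning a mixture of two Gaussians. STOC 2015.

[16] Chang JT. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. Math Biosci. 1996;137.

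[17] Garey MR, Johnson DS. Computers and Intractability. Freeman; 1979.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

Extend the chains in (3) by $A_0=B_0=\emptyset$ and $A_{a+1}=B_{a+1}=[l]$. Call each of the $a+1$ transitions a *move*. Every move adds at least one index, and there are $2l$ additions in all. Hence $a\le2l-1$, and equality forces every move to add exactly one index.

(i) Let $\beta=\min_i b_i$. Put one minimal index in $A$. Then add each non-minimal index $i$ first to $B$ and then to $A$, producing the differences $\beta-b_i<0$ and $\beta$. This gives $1+2(l-j)$ alternating values. Now add two minimal indices to $B$, two to $A$, and so on for as long as possible. This gives $\lfloor j/2\rfloor+\lfloor(j-1)/2\rfloor=j-1$ further values $-\beta,\beta,\dots$, for a total of $2l-j$.

(ii) Give score 1 to a minimal index and score 2 to any other. The total score of all moves is $2(2l-j)$. A move other than the first or last changes the difference by at least $2\beta$, so it scores at least 2. The first and last moves score at least 1. Thus $2(a-1)+2\le2(2l-j)$.

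(iii) The chains are a certificate, so the problem is in NP. We reduce from Subset Sum [17], with positive integers $c_1,\dots,c_m$ and target $T$. Put
$$g_i=4^{i-1}+4^mc_i,\quad g_i'=4^{i-1},\quad g_*=\sum_{i=1}^m4^{i-1}+4^mT,\quad L=1+g_*+\sum_i(g_i+g_i').$$
Let $b$ be proportional to the following list of integers:

- three copies of $2$;
- the *items* $10(L+g_i)$ and $10(L+g_i')$, for $i\le m$;
- $m-1$ *pads* of weight $10L$;
- one *special* weight $10(L+g_*)-1$.

Suppose $a(b)=2l-1$. Six moves add a weight 2, so one of them is neither first nor last. That move reverses the sign of an integer difference, which must therefore be $\pm1$. So some combination of the weights with coefficients in $\{-1,0,1\}$ equals $\pm1$.

By parity the special weight has a nonzero coefficient, which we may take to be $-1$. The three 2's and the term $-1$ in the special weight contribute at most 7 in absolute value, so the remaining multiple of 10 vanishes. By the choice of $L$, the coefficients $\epsilon_i,\epsilon_i'$ of the items satisfy $\sum_i(\epsilon_ig_i+\epsilon_i'g_i')=g_*$. Reducing successively modulo $4,4^2,\dots,4^m$ gives $\epsilon_i+\epsilon_i'=1$ for each $i$. Hence $\epsilon_i\in\{0,1\}$ and $\sum_i\epsilon_ic_i=T$.

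Conversely, a solution gives $f_i\in\{g_i,g_i'\}$ with $\sum_i f_i=g_*$. Call the corresponding items *chosen*, and make these moves.

1. Add a 2 to $A$.
2. For $i=1,\dots,m$, add the $i$th chosen item to $B$. Then add to $A$ the special weight if $i=1$, and a pad otherwise. The difference becomes $1+10(g_*-f_1-\dots-f_i)$, ending at 1.
3. Add each unchosen item, and each of the other two 2's, first to $B$ and then to $A$.
4. For $i=1,\dots,m$, add to $B$ a pad if $i<m$, and the special weight if $i=m$. Then add the $i$th chosen item to $A$. The difference becomes $1+10(f_1+\dots+f_i)$ for $i<m$, and 2 for $i=m$.
5. Add the remaining 2 to $B$.

After each addition to $A$, the difference lies in $[1,10L)$. Each addition to $B$ except the last either subtracts at least $10L$ or subtracts 2 from a difference of 1. So there are $2l-1$ alternating values. ∎

### A.2. Proof of Theorem 1

Let $H$ be the distribution function of $\mu_x$ minus that of $\mu_y$. Then $W_1(\mu_x,\mu_y)=\int|H|$, and for every polynomial $g$,
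$$\int g\,d(\mu_x-\mu_y)=-\int g'H.\tag{5}$$

(i) Fix chains as in (3), extended as in A.1. Let $\Delta$ be the probability simplex in $\mathbb R^a$. For $\ell\in\Delta$, put $t_0=0$, $t_k=\ell_1+\dots+\ell_k$, and
$$L_k^\ell f=\int_0^1 f(t_{k-1}+s\ell_k)\,ds.$$
Define
$$\Gamma(\ell)=\Big\{z\in\Delta:\ \sum_{k=1}^a z_kh_kL_k^\ell f=0\text{ for every polynomial $f$ of degree at most }a-2\Big\}.$$
These sets are convex. The graph of $\Gamma$ is closed, because $L_k^\ell f$ is continuous in $\ell$.

Suppose $\Gamma(\ell)$ were empty. Separating the origin from the convex hull of the functionals $h_kL^\ell_k$ gives a polynomial $f$ of degree at most $a-2$ with $h_kL_k^\ell f>0$ for all $k$. There are then points $\xi_k\in[t_{k-1},t_k]$ with $h_kf(\xi_k)>0$. Since the signs alternate, $\xi_1<\dots<\xi_a$, and the nonzero polynomial $f$ has $a-1$ roots. This is impossible.

Kakutani's fixed-point theorem now gives $\ell\in\Gamma(\ell)$. For $k=1,\dots,a+1$, set $x_i=t_{k-1}$ when $i\in A_k\setminus A_{k-1}$, and $y_i=t_{k-1}$ when $i\in B_k\setminus B_{k-1}$. Then $H=h_k$ on $[t_{k-1},t_k)$ for $k\le a$, and $H=0$ outside $[0,1)$. In particular $\mu_x\ne\mu_y$. For $\deg f\le a-2$ we have
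$$\int fH=\sum_k\ell_kh_kL_k^\ell f=0,$$
and (5) gives the claim.

(ii) The sets $\{i:x_i\le t\}$ and $\{i:y_i\le t\}$ increase with $t$, so $H$ changes sign at most $a-1$ times. Choose a monic polynomial $f$ of degree at most $a-1$, with all roots in $[-1,1]$, such that $fH$ does not change sign.

Put $D=\int|H|\le2$. The points within $D/(4a)$ of a root form a set of measure at most $D/2$, and $|H|\le1$. Therefore
$$\Big|\int fH\Big|\ge\frac D2\Big(\frac D{4a}\Big)^{a-1}.$$
The absolute values of the coefficients of $f$ sum to at most $2^{a-1}$. By (5), the left side is at most $2^{a-1}$ times the largest difference between moments of order at most $a$. ∎

For any two probability measures on $[-1,1]$ with at most $l$ atoms, $H$ has at most $2l-1$ nonzero steps. The same proof then gives (ii) with $a$ replaced by $2l-1$, which is the inequality of [6].

### A.3. Proof of Lemma 1

*Reduction to counts.* Condition on the untyped tree up to generation $n$ and on the set $V$ of parents of sampled individuals. Their joint law is the same under $P$ and $Q$, and $\mathbb E|V|\le s_n$. Given them, the types form a Markov chain indexed by the tree.

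Let $V_k$ be the set of members of $V$ with $k$ children, and $N_k=|V_k|$. Given also the broods of $V$, the sample is uniform among ordered selections of the prescribed size from these broods that meet every brood. Its law therefore depends only on how many members of $V$ have each brood vector $u$. It suffices to compare these counts.

*A common component.* Put $\epsilon=d\tau\le1/2$. Since $m(u;P_i)\ge(1-\epsilon)m(u;b)$, we can write
$$m(u;P_i)=(1-\epsilon)m(u;b)+\epsilon\, g_i^P(u),$$
where $g_i^P$ is a probability distribution on each set $\{|u|=k\}$, $k\le d$. The same holds for $Q$.

Mark each member of $V$ *active* independently with probability $\epsilon$, using the same marks in both processes. Active parents of type $i$ draw their broods from $g^P_i$ or $g_i^Q$, and the others from $m(\cdot\,;b)$. The count vector of $V_k$ is then $S_k^P+K_k$ or $S_k^Q+K_k$, where $S_k^P,S_k^Q$ count the active broods. Given the marks and the active broods, the $K_k$ are independent multinomial vectors. Their numbers of trials $L_k$ have law $\mathrm{Bin}(N_k,1-\epsilon)$.

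*Shifting a multinomial.* Let $K$ be multinomial with $L$ trials and fixed positive cell probabilities. For an integer vector $z$ with zero sum,
$$d_{TV}(K,K+z)\le C|z|/\sqrt{L+1}.\tag{6}$$
By the triangle inequality it is enough to treat $z=e_1-e_2$. Condition on the other cells, and hence on $J=K_{(1)}+K_{(2)}$, the total of the first two. The first cell is then binomial. By unimodality, its distance from its unit shift equals its largest atom, which is at most $C/\sqrt{J+1}$. Jensen's inequality and the bound $\mathbb E[(1+\mathrm{Bin}(L,p))^{-1}]\le((L+1)p)^{-1}$ give (6).

By (6), convexity and Cauchy–Schwarz, the conditional distance between the counts is at most
$$C\sum_k\left(\frac{\mathbb E|S_k^P-S_k^Q|^2}{N_k+1}\right)^{1/2}.\tag{7}$$

*The active counts.* Fix $u$ with $|u|=k$ and $q_k>0$. Put $\bar g^P=\sum_i b_ig_i^P(u)$ and $h(i)=g_i^P(u)-\bar g^P$. Given the types $\sigma_v$ of generation $n-1$, the count $S_k^P(u)$ has variance at most $\epsilon N_k$ and mean
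$$\epsilon N_k\bar g^P+\epsilon\sum_{v\in V_k}h(\sigma_v).$$

Write
$$P=(1-\tau)\mathbf 1b+\tau R,\tag{8}$$
where $R$ is stochastic and $bR=b$. As $\sum_i b_ih(i)=0$, we get $\|P^jh\|_\infty\le\tau^j$. If the last common ancestor of $v$ and $v'$ lived $j$ generations earlier, conditioning on its type gives $|\mathbb E\,h(\sigma_v)h(\sigma_{v'})|\le\tau^{2j}$. For each $v$ there are at most $d^j$ such $v'$. Hence
$$\mathbb E\Big(\sum_{v\in V_k}h(\sigma_v)\Big)^2\le N_k\sum_{j\ge0}(d\tau^2)^j\le2N_k.$$

The same bounds hold for $Q$. By (1),
$$\epsilon(\bar g^P-\bar g^Q)=\frac{\rho}{kq_k}\big(p_S^P(u)-p_S^Q(u)\big).$$
Consequently
$$\mathbb E|S_k^P-S_k^Q|^2\le C\big(\epsilon N_k+N_k^2|p_S^P-p_S^Q|^2\big).$$
Insert this in (7) and average, using $\mathbb E\sqrt{|V|}\le\sqrt{s_n}$. ∎

### A.4. Three lemmas for the upper bounds

In Lemmas 2 and 3, $P$ and $Q$ are arbitrary stochastic matrices, $w$ and $w'$ are probability vectors, and
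$$G=\sum_i w_i\delta_{P_i},\qquad G'=\sum_i w_i'\delta_{Q_i}.$$

**Lemma 2.** *The inequality $W_1(G,G')^a\le C|\pi_G-\pi_{G'}|$ holds in each of two cases: $a=a(b)\le d$ and $w=w'=b$; or $a=2l-1\le d$.*

*Proof.* We project to a line, as in [7]. If $\theta$ is uniform on $[-1,1]^l$, then $\mathbb P(|\theta\cdot z|<c|z|)\le cl$ for every $z$. By a union bound, some $\theta$ satisfies
$$|\theta\cdot(P_i-Q_j)|\ge|P_i-Q_j|/(2l^3)\quad\text{for all }i,j.$$
A coupling of the projected measures lifts to a coupling of the indices. So $W_1(G,G')$ is at most $2l^3$ times the distance between the projections, which are supported in $[-1,1]$.

On the simplex, the functions $m(u;\cdot)$ with $|u|=d$ span the polynomials of degree at most $d$. Since $q_d>0$, the moments of the projections up to order $d$ differ by at most $C|\pi_G-\pi_{G'}|$. Apply Theorem 1(ii) or the remark following its proof. ∎

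**Lemma 3.** *Let $\gamma$ be the least nonzero value of $|b(A)-b(B)|$, and suppose $|w-b|,|w'-b|\le\gamma/4$. Then*
$$W_1\Big(\sum_i b_i\delta_{P_i},\sum_i b_i\delta_{Q_i}\Big)\le\frac{2l^2}\gamma W_1(G,G').$$
*If $b$ has no tie, $\|P-Q\|$ obeys the same bound.*

*Proof.* Take an optimal coupling $(\kappa_{ij})$ of $w$ and $w'$ for the cost $|P_i-Q_j|$. Form a bipartite graph by joining left vertex $i$ to right vertex $j$ when $\kappa_{ij}\ge\eta:=\gamma/(2l^2)$. The lengths $|P_i-Q_j|$ of all edges sum to at most $W_1(G,G')/\eta$. This bounds the distance between any two rows in one connected component.

Let a component have left set $A$ and right set $B$. Only non-edges contribute to $w(A)-w'(B)$, so $|w(A)-w'(B)|<l^2\eta=\gamma/2$. Hence $|b(A)-b(B)|<\gamma$, which forces $b(A)=b(B)$. Transporting mass within components proves the first claim. If there is no tie, then $A=B$, so $P_i$ and $Q_i$ lie in the same component for every $i$. ∎

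Let $\hat p$ be the empirical distribution of the reports. Put $\beta_n=Z_{n-1}/|Z_{n-1}|$ and $G_n=\sum_i\beta_{n,i}\delta_{P_i}$.

**Lemma 4.** *Uniformly over $\mathcal P(b,\tau)$,*
$$|\hat p-\pi_{G_n}|=O_{\mathbb P}(s_n^{-1/2}),\qquad|\beta_n-b|=O_{\mathbb P}(\omega_n^{1/2}).$$

*Proof.* Let $N(u)$ count the broods in generation $n$ equal to $u$. Given $Z_{n-1}$, it has mean $\sum_i Z_{n-1,i}p_i(u)$ and variance at most $|Z_{n-1}|$. Since $\rho^n/|Z_{n-1}|=O_{\mathbb P}(1)$, the fraction of generation $n$ that would report $u$ is
$$\frac{|u|N(u)}{\sum_{u'}|u'|N(u')}=\pi_{G_n}(u)+O_{\mathbb P}(\rho^{-n/2}).$$
Given the population, $\hat p(u)$ has this fraction as its mean and has variance at most $1/\min(r_n,|Z_n|)$. There are finitely many $u$, so the first claim follows.

Put $D_m=Z_m-|Z_m|b$. Then $D_m=\rho D_{m-1}P+\xi_m$, where the $\xi_m$ are martingale differences with zero coordinate sum and $\mathbb E|\xi_m|^2\le C\rho^m$. Set $\xi_0=D_0$. By (8), $|zP|\le\tau|z|$ for every row vector $z$ with zero sum. Orthogonality of the increments gives
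$$\mathbb E|D_m|^2\le C\sum_{k=0}^m\rho^k(\rho\tau)^{2(m-k)}=C\rho^{2m}\omega_m.$$
Take $m=n-1$ and use $\omega_{n-1}\le\rho\omega_n$. ∎

### A.5. Proof of Theorem 2

*Lower bounds.* We use Le Cam's two-point bound. If two sample laws are within $1/2$ in total variation, then under one of them any estimator errs by at least half the distance between the parameters with probability at least $1/4$.

Take $x,y$ from Theorem 1(i). Since $a\ge2$, their means agree, and we subtract this common mean from both. For small $t>0$, define
$$P_i=b+tx_i(e_1-e_2),\qquad Q_i=b+ty_i(e_1-e_2).$$
Both matrices lie in $\mathcal P(b,t/\min_i b_i)\subseteq\mathcal P(b,\tau)$, and
$$W_1(G_P,G_Q)=2t\,W_1(\mu_x,\mu_y).$$

The function $z\mapsto m(u;b+z(e_1-e_2))$ is a polynomial of degree at most $d$. Therefore $|p_S^P-p_S^Q|\le Ct^a$, and $p_S^P=p_S^Q$ if $d<a$. By Lemma 1, the sample laws are within $C(\sqrt t+\sqrt{s_n}\,t^a)$, and the second term is absent if $d<a$. With $c$ small, take $t=c$ for (i) and $t=cs_n^{-1/(2a)}$ for (ii).

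*A likelihood inequality.* Suppose $G$ has likelihood at least that of a measure $G^*$ supported on the rows of $P$. The law $\pi_{G^*}$ is bounded below on $\{u:q_{|u|}>0\}$, uniformly over $\mathcal P(b,\tau)$. Hence
$$\mathrm{KL}(\hat p\,\|\,\pi_G)\le\mathrm{KL}(\hat p\,\|\,\pi_{G^*})\le\chi^2(\hat p\,\|\,\pi_{G^*})\le C|\hat p-\pi_{G^*}|^2.$$
Pinsker's inequality and the triangle inequality give
$$|\pi_G-\pi_{G^*}|\le C|\hat p-\pi_{G^*}|.\tag{9}$$

*Upper bound in (ii).* Lemma 4 and (4) give $|\hat p-p_S^P|=O_{\mathbb P}(s_n^{-1/2})$. By (9) with $G^*=G_P$, the same bound holds for $|\pi_{\hat G}-p_S^P|$.

Write $\hat G=\sum_i w_i\delta_{Q_i}$. Since $wQ=w$, identity (2) yields $|w-b|=O_{\mathbb P}(s_n^{-1/2})$. Replacing $w$ by $b$ changes $\hat G$ in $W_1$, and $\pi_{\hat G}$ in $L_1$, by at most $|w-b|$. The first case of Lemma 2 now gives $W_1(\hat G,G_P)=O_{\mathbb P}(s_n^{-1/(2a)})$.

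*Upper bound in (iii).* The following argument uses only $d\ge2l-1$. We have $|\beta_nP-\beta_n|\le2|\beta_n-b|$, and $\omega_n$ decays exponentially. By Lemma 4, $(P,\beta_n)$ is feasible for the relaxed problem with probability tending to one.

Let $\tilde G=\sum_i\tilde w_i\delta_{\tilde Q_i}$. Inequality (9) with $G^*=G_n$ gives $|\pi_{\tilde G}-\pi_{G_n}|=O_{\mathbb P}(s_n^{-1/2})$. By (2), $|\tilde w\tilde Q-\beta_nP|\to0$ in probability, and the constraint then gives $\tilde w\to b$. Together with the second case of Lemma 2, we obtain, uniformly in $P$,
$$W_1(\tilde G,G_n)=O_{\mathbb P}\big(s_n^{-1/(4l-2)}\big),\qquad|\tilde w-b|+|\beta_n-b|=o_{\mathbb P}(1).\tag{10}$$
Lemma 3 completes the proof. ∎

### A.6. Proof of Theorem 3

Put $\nu_k(x)=\sum_i b_ix_i^k$. The map $x\mapsto(\nu_1,\nu_3,\dots,\nu_{2l-3})$ is continuous and odd from the $(l-1)$-dimensional sphere $\{\nu_2=1\}$ to $\mathbb R^{l-1}$. By the Borsuk–Ulam theorem it has a zero, which we take as $x$. If $b$ has a tie, choose instead disjoint nonempty sets $A,B$ with $b(A)=b(B)$, and take $x\propto\mathbf 1_A-\mathbf 1_B$ with $\nu_2=1$. Then all odd $\nu_k$ vanish.

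Since $\nu_1=0$, the matrix $P^\lambda$ is stochastic. The products $b_iP^\lambda_{ij}$ are symmetric, so $P^\lambda$ is reversible with stationary law $b$. The bound on $\lambda$ places it in $\mathcal P(b,\tau)$. It has rank at most two, and $P^\lambda x=\lambda x$, which gives the eigenvalues.

(i) We have $m(u;P_j^\lambda)=m(u;b)\prod_i(1+\lambda x_jx_i)^{u_i}$. Averaging over $j$ with weights $b_j$ gives a polynomial in $\lambda$ of degree at most $d$, in which the coefficient of $\lambda^t$ is a multiple of $\nu_t$. Under either hypothesis this polynomial is even.

(ii) Condition on the untyped tree and the sampled individuals. The tree of the linked sample has at most $d|V|$ leaves, with $V$ as in A.3. Call generations $n-1,n-3,\dots$ *hidden*.

Consider a hidden vertex other than the root, with $k$ children in this tree. Given that its parent has type $i_0$, its children have types $i_1,\dots,i_k$ with probability
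$$\sum_j P^\lambda_{i_0j}\prod_{m=1}^kP^\lambda_{ji_m}=\Big(\prod_{m=1}^kb_{i_m}\Big)\sum_j b_j\prod_{m=0}^k(1+\lambda x_jx_{i_m}).\tag{11}$$
Given the earliest visible generation, the law of the remaining visible types is the product of these kernels.

The right side of (11) has degree at most $k+1$ in $\lambda$, and the coefficient of $\lambda^t$ is a multiple of $\nu_t$. It is therefore even in $\lambda$ if $k\le2l-3$, in particular if $k=1$, or if $b$ has a tie. In all other cases, the kernels for $\pm\lambda$ differ by at most $C|\lambda|^{2l-1}$. They are bounded below, so their Kullback–Leibler divergence is at most $C|\lambda|^{4l-2}$.

Fewer than $d|V|$ vertices have $k\ge2$. Given the earliest visible generation, the chain rule and Pinsker's inequality bound the total variation distance by $C\sqrt{|V|}\,|\lambda|^{2l-1}$. This distance is zero when all the kernels are even.

For even $n$, the earliest visible generation is the root, whose type is fixed. For odd $n$, it is generation 1, whose two laws differ by at most $C|\lambda|$. Averaging with $\mathbb E\sqrt{|V|}\le\sqrt{s_n}$ proves the claim. ∎

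### A.7. Proof of Theorem 4

The distance $\|P^\lambda-P^{-\lambda}\|$ is a fixed positive multiple of $|\lambda|$.

(i) By Theorem 3(i), the two limiting sampling laws coincide. Both matrices lie in $\mathcal P(b,|\lambda|\max_i x_i^2)$. For a small fixed $\lambda>0$, Lemma 1 bounds the distance between the sample laws by $C\sqrt\lambda\le1/2$ for every $n$. The two-point bound applies.

(ii) Take $\lambda=cs_n^{-1/(4l-2)}$ with $c$ small. By Theorem 3(ii), the laws of the linked sample are within $1/2$, and the two-point bound gives the lower bound. For the upper bound, combine (10) with the last assertion of Lemma 3. ∎
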